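# The rank of rational graph neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** On trees, a Graph Neural Network (GNN) with rational activations returns a rational function of the multiplicities of the branches [Kha23]. In this article we prove a converse. A single rational GNN computes a vertex embedding on all graphs if and only if the embedding is determined by boundedly many rounds of color refinement, is rational on trees, and has a Hankel matrix of finite rank. The rank is the least number of real values that a vertex must send, and the optimal network is unique up to a linear change of coordinates. The same holds for polynomial GNNs and for analytic GNNs definable in an o-minimal structure. We then show that no definable activation, including ReLU, sigmoid and GELU, allows fewer values to be sent, whatever the number of iterations. For polynomial embeddings the bound survives approximation. It also gives the exact width needed to express a large family of Boolean queries uniformly.

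## 1. Introduction

Graph Neural Networks (GNNs) compute functions of the vertices of a graph by repeatedly summing messages over neighborhoods. Their parameters do not depend on the input, so one network defines a function on graphs of every order. Choosing an architecture requires knowing which functions arise in this way, how wide the messages must be, and how the answers depend on the activation function.

A first line of work asks which vertices GNNs can distinguish. The answer is given by color refinement [MRF+19, XHLJ19]. Width plays almost no role here, since one real number per iteration suffices for any non-polynomial analytic activation [BKR24]. The classical lower bounds on width assume finite precision [Lou20], or concern a single aggregation of inputs ranging over a continuum [WFE+19, CCB+20].

A second line of work studies *uniform* expressivity, where one network must be correct on all graphs. The first-order queries expressed by ReLU GNNs are those of the logic GC2 [BKM+20, Gro21]. Beyond first-order logic, GNNs have been translated into counting logics [Gro23, BLT24], arithmetic circuits [BHS+24] and query languages [BGL+25]. There are also separations between activation functions [KT25, BGL+25], aggregation functions [RTG23] and kinds of messages [GR24]. These results compare one formalism with another. We ask instead: *which properties of a function decide whether a GNN computes it, and with what width?*

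Our starting point is an observation of Khalife [Kha23]. On the trees $T[k_1,\dots,k_m]$ of depth two, a rational GNN returns a rational function of $k_1,\dots,k_m$. That paper also asserts that the degree of this function is bounded independently of $m$. This holds for polynomial activations but fails for rational ones: two iterations compute $\sum_i 1/(1+k_i^2)$, whose reduced denominator has degree $2m$. We use neither the degree bound nor the theorem drawn from it. The quantity that does stay bounded is the rank of a matrix, and its finiteness is also sufficient.

**Main contributions.** We attach a Hankel matrix to every vertex embedding that is local and rational on trees, and prove the following.

- Rational GNNs compute exactly the embeddings of finite rank. The rank is the least number of *channels*, that is, of real values summed over a neighborhood during the whole computation. One network minimizes channels and iterations simultaneously (Theorem 3.3).
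- This network is unique up to a linear change of coordinates. Its messages are linear combinations of the messages of any other rational GNN computing the embedding (Theorem 3.4).
- The rank is a lower bound for all GNNs definable in an o-minimal structure, even discontinuous ones. For polynomial embeddings it remains one under polynomially sublinear error (Theorem 3.5). For irreducible homogeneous embeddings that change sign, it remains one when only the sign is required (Theorem 3.6).

For example, dynamic programming counts homomorphisms from a tree with exactly the optimal number of channels, and each additional channel lets GNNs express new queries. All these statements concern finite, simple, undirected graphs.

The models for the first two results are the Hankel theorems for weighted word and tree automata [CP71, Fli74, BL83], realization theory for control systems [Kal63, Fli83], and the connection matrices of graph parameters [FLS07]. Cranmer et al. [CSB+20] found, by experiment and a heuristic argument, that narrow GNNs learn linear images of the true messages of a physical system. Theorem 3.4 proves a statement of this kind for our model, at any depth. To our knowledge no Hankel theorem was known for GNNs. The additional difficulty is feedback: a branch attached to an undirected graph receives messages as well as sending them. We remove the feedback by continuing the embedding to *negative* multiplicities.

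Section 2 contains the definitions and Section 3 the results. Section 4 constructs the minimal network, Section 5 proves the lower bounds, and Section 6 computes some ranks. Section 7 lists open problems.

## 2. Preliminaries

### 2.1. Logical background: tame functions

We fix an o-minimal expansion of the real field, and call a set or function *tame* if it is definable in it, with parameters. One may take the structure generated by the Pfaffian functions [Wil99]. Every neural network with ReLU, step, rational, sigmoid, tanh, softplus, SiLU or GELU activations and arbitrary real weights is then tame. We use the following facts [vdD98].

- A tame subset of $\mathbb R$ is a finite union of points and intervals.
- A tame subset of $\mathbb R^N$ has dimension less than $N$ if and only if its interior is empty. This is the case for the boundary of any tame set.
- Dimension is preserved by tame bijections and is additive on products. If $Y$ is tame and nonempty, then $\dim(\overline Y\setminus Y)<\dim Y$.
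- A tame family of nonempty sets has a tame choice function. A tame map on an open set is $C^1$ on a dense open subset.

Throughout, $\mathcal C$ is one of three classes of functions on the spaces $\mathbb R^d$: the polynomials, the rational functions whose denominator has no real zero, or the tame real analytic functions. Each class is contained in the next, and each is closed under composition and partial derivatives.

### 2.2. Graph Neural Networks (GNNs)

A *graph* is finite, simple and undirected, and each vertex $v$ has a color $\mathrm{col}(v)\in[\ell]=\{1,\dots,\ell\}$. An *embedding* is an isomorphism-invariant real function $f(G,v)$ of a graph and a vertex. A *weighted graph* is a finite colored set $V$ with an arbitrary matrix $A\in\mathbb R^{V\times V}$, which need not be symmetric or nonnegative. We identify a graph with its adjacency matrix.

**Definition 2.1 (GNN).** A GNN with $K$ *channels* and $L$ *iterations* consists of:

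- times $t_1,\dots,t_K\in[L]$;
- a message function $\mu:[\ell]\times\mathbb R^K\to\mathbb R^K$, where $\mu_j(c,z)$ depends only on $c$ and on the $z_i$ with $t_i<t_j$;
- an output function $\varphi:[\ell]\times\mathbb R^K\to\mathbb R$.

On a weighted graph $A$, the *states* $z(v)\in\mathbb R^K$ are the unique solution of the triangular system
$$z(v)=\sum_u A_{vu}\,\mu(\mathrm{col}(u),z(u)).\tag{1}$$
The *message* of $u$ is $g(A,u)=\mu(\mathrm{col}(u),z(u))$, and the *output* at $v$ is $\xi(A,v)=\varphi(\mathrm{col}(v),z(v))$. The GNN *computes* $f$ if $\xi=f$ on all graphs. It is *tame* if $\mu$ and $\varphi$ are tame. It is a *$\mathcal C$-GNN* if all $\mu_j(c,\cdot)$ and $\varphi(c,\cdot)$ belong to $\mathcal C$.

**Remark 2.2.** This is the aggregation-combine model with sum aggregation, with one channel for each coordinate that is aggregated at each iteration. Indeed, the features of a vertex in that model are functions of its color and of the sums it has received. Conversely, a vertex can store these sums. Our rational GNNs may use any rational combination functions without real poles, so they include the sum-aggregation networks of [Kha23].

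### 2.3. Color refinement and trees

We extend color refinement to weighted graphs by
$$\mathsf{cr}^0(v)=\mathrm{col}(v),\qquad \mathsf{cr}^{t+1}(v)=\Big(\mathrm{col}(v),\ \sum_u A_{vu}\,[\mathsf{cr}^t(u)]\Big),$$
where the sum is a formal real linear combination. The values of $\mathsf{cr}^t$ are the *$t$-types*. By induction, $\mathsf{cr}^{t+1}$ determines $\mathsf{cr}^t$. A function of pointed graphs, or of pointed weighted graphs, is *$L$-local* if it depends only on $\mathsf{cr}^L$. By induction on the times, the output of any GNN with $L$ iterations is $L$-local.

A *fibration* from $A$ to $A'$ is a color-preserving map $\pi$ of the vertices such that
$$\sum_{u\in\pi^{-1}(u')}A_{vu}=A'_{\pi(v)u'}\qquad\text{for all }v,u'.$$
Fibrations preserve types, so local functions are invariant under them.

Let $T$ be a rooted colored tree and let $k\in\mathbb N^{E(T)}$, where $0\in\mathbb N$. The tree $T[k]$ is built from the leaves upward, by replacing each edge $e$ and the branch below it with $k_e$ copies. An embedding $f$ is *of class $\mathcal C$ on trees* if, for every $T$, the function $k\mapsto f(T[k],\mathrm{root})$ is the restriction of some $f_T\in\mathcal C$.

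For a function $h$ of pointed weighted graphs, put $(\mathsf{agg}\,h)(A,v)=\sum_uA_{vu}h(A,u)$. If the root of $T$ has color $c$ and its children carry the subtrees $T_1,\dots,T_m$, define
$$\hom_T=\mathbf 1_{\mathrm{col}=c}\cdot p_{T_1}\cdots p_{T_m},\qquad p_T=\mathsf{agg}\,\hom_T .$$
On graphs, $\hom_T$ counts rooted homomorphisms from $T$. The polynomial $p_T$ is homogeneous of degree $|V(T)|$ in $A$.

More generally, let $J$ be a rooted colored multigraph, with loops allowed, and let $S$ be symmetric. Then $\hom_J(S,r)$ is the sum of $\prod_{ab\in E(J)}S_{\psi(a)\psi(b)}$ over the color-preserving maps $\psi$ sending the root to $r$.

**Fact 2.3** (see [Lov12]). *Fix a colored vertex set and a vertex $r$, with at least $2d$ other vertices of each color. Consider the polynomials of degree at most $d$ in a symmetric matrix $S$ that are invariant under the color-preserving permutations fixing $r$. They have as a basis the polynomials $\hom_J(S,r)$, where $J$ has root color $\mathrm{col}(r)$, at most $d$ edges, and no isolated vertex other than possibly the root.*

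Indeed, orbit sums of monomials are multiples of injective homomorphism polynomials, and these are related to the $\hom_J$ by a triangular system. In particular, the functions $\hom_T$ are linearly independent.

## 3. Uniform expressivity of GNNs

**Proposition 3.1.** *Let $f$ be an $L$-local embedding of class $\mathcal C$ on trees. Then $f$ extends to an $L$-local function of pointed weighted graphs that is of class $\mathcal C$ in the matrix $A$. It has no other extension that is invariant under fibrations and tame analytic in $A$.*

We write $f$ for the extension as well. It does not depend on $L$ or $\mathcal C$.

**Definition 3.2 (Rank).** A *context* $(A,r,v)$ is a weighted graph with two vertices, possibly equal. Given a pointed weighted graph $(B,u)$, let $A\oplus_\varepsilon B$ be the disjoint union with the additional entry $\varepsilon$ at position $(v,u)$. The *Hankel matrix* of $f$ has entries
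$$H_f\big[(A,r,v),(B,u)\big]=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}f(A\oplus_\varepsilon B,r).$$
Its rows span a space $W(f)$ of functions of $(B,u)$, and $\operatorname{rank}f=\dim W(f)$.

A row describes how the value at $r$ reacts to a new neighbor of $v$. Our main result is the following.

**Theorem 3.3.** *For an embedding $f$ and integers $K,L\ge0$, the following are equivalent.*

1. *$f$ is computed by a $\mathcal C$-GNN with at most $K$ channels and $L$ iterations.*
2. *$f$ is $L$-local, is of class $\mathcal C$ on trees, and has rank at most $K$.*
3. *$f$ is of class $\mathcal C$ on trees, and is computed by a tame GNN with at most $K$ channels and $L$ iterations.*

The conditions on $K$ and $L$ in the second statement are separate. Additional iterations therefore never save channels, and additional channels never save iterations.

**Theorem 3.4.** *Let $(\mu^*,\varphi^*)$ be a $\mathcal C$-GNN computing $f$ with $\rho=\operatorname{rank}f$ channels. Let $(\mu,\varphi)$ be any tame analytic GNN computing $f$, with $K$ channels. There are matrices $C\in\mathbb R^{\rho\times K}$ and $E\in\mathbb R^{K\times\rho}$ with $CE=I$ such that the messages satisfy $g^*=Cg$ on all graphs, and*
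$$\mu^*(c,y)=C\mu(c,Ey),\qquad \varphi^*(c,y)=\varphi(c,Ey)\qquad(c\in[\ell],\ y\in\mathbb R^\rho).$$
*In particular, any two $\mathcal C$-GNNs computing $f$ with $\rho$ channels differ by a linear change of coordinates.*

The lower bound does not rely on exact computation.

**Theorem 3.5.** *Let $f$ be computed by a polynomial GNN, and let $\alpha<1$. Every tame GNN satisfying $|\xi(G,v)-f(G,v)|=O(|G|^\alpha)$ on all graphs has at least $\operatorname{rank}f$ channels.*

This fails for $\alpha=1$, since the degree has rank one and differs from $0$ by less than $|G|$. Some hypothesis like tameness is also needed. With arbitrary functions, one channel per iteration computes any local embedding, because the countably many types of graphs can send rationally independent numbers.

Following [Gro21], a GNN *expresses a query uniformly* if, for some $\epsilon<1/2$, its output is at least $1-\epsilon$ where the query holds and at most $\epsilon$ elsewhere. Our lower bound needs only that the GNN *decides* the query, meaning that $\xi>1/2$ exactly where the query holds.

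**Theorem 3.6.** *Let $f=P(p_{T_1},\dots,p_{T_m})$, where the $T_i$ are pairwise non-isomorphic and $P$ has integer coefficients. Suppose that $P$ is irreducible over $\mathbb R$ and is homogeneous when $p_T$ has weight $|V(T)|$. Suppose also that, on graphs, $f$ takes both signs at vertices of each color.*

*Then a polynomial GNN with $\operatorname{rank}f$ channels expresses the query $f>0$ uniformly, and no tame GNN with fewer channels decides it.*

**Corollary 3.7.**

(a) *The least number of channels of a tame GNN computing $\hom_T$, exactly or with bounded error, is the number of isomorphism types of subtrees carried by the non-root vertices of $T$.*

(b) *Let $\ell=1$. For every $K\ge2$, some query is expressed uniformly by a polynomial GNN with $K$ channels and two iterations, and is decided by no tame GNN with $K-1$ channels. For odd $k\ge3$, the query "the degrees of the neighbors have positive $k$-th central moment" needs exactly $k+1$ channels.*

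(c) *The embedding $\sum_{u\in N(v)}\big(1+(\deg u-\deg v)^2\big)^{-1}$ is $2$-local and rational on trees, but no tame GNN computes it.*

(d) *If a rational GNN has integer outputs on all graphs, then a polynomial GNN with no more channels or iterations computes the same embedding.*

Khalife asks whether polynomial and rational GNNs have the same uniform expressivity [Kha23, Question 2]. Part (d) answers the analogous question for exact counting.

## 4. Rational GNNs compute the embeddings of finite rank

**Overview.** We first pass from graphs to weighted graphs. A gadget taken $-1$ times turns an undirected graph into an arbitrary directed one, which makes the extension unique. Subtracting the backtracking branch from an unfolding shows that it exists. We then prove that any function in $W(f)$ can be computed from neighborhood sums of functions in $W(f)$ that are more local. A basis of $W(f)$ will be the list of messages.

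**Lemma 4.1.** *Let $X\subseteq\mathbb R^N$ be tame and contain all points with positive integer coordinates. There is a closed tame set $Z$ of dimension less than $N$ such that every $s\in\mathbb R_{>0}^N\setminus Z$ has a neighborhood $V$ with $RV\subseteq X$ for all large $R$. In particular, $X$ has nonempty interior, and a tame analytic function vanishing at all positive integer points is zero.*

*Proof.* The set $Y=\{(s,\eta):\eta>0,\ s/\eta\in\partial X\}$ has dimension at most $N$. Let $Z=\{s:(s,0)\in\overline Y\}$. Since $Z\times\{0\}\subseteq\overline Y\setminus Y$, we have $\dim Z<N$.

Let $s\notin Z$ be positive, and let $V$ be a small ball around $s$. For large $R$, the ball $RV$ misses $\partial X$ and contains a positive integer point. Being connected, it lies in $X$. ∎

**Lemma 4.2.** *Let $S\in\mathbb N^{n\times n}$ be symmetric, let $D\geq1$ be an integer bounding its entries, and let $m_1,\dots,m_n$ be positive integers. Some graph of order $2D\sum_i m_i$ has a surjective fibration onto $S\operatorname{diag}(m)$.*

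*Proof.* Take the vertices $(i,a,x,b)$ with $a\in[m_i]$, $x\in\mathbb Z/D$ and $b\in\{0,1\}$, colored like $i$. Join $(i,a,x,b)$ to $(j,a',x',b')$ when $b\ne b'$ and $(x+x')\bmod D<S_{ij}$. This graph is simple, and every vertex over $i$ has $S_{ij}m_j$ neighbors over $j$. ∎

**Lemma 4.3.** *Let $\Psi(A,v)$ be a function of pointed weighted graphs, over any finite set of colors. Suppose that it is invariant under fibrations and tame analytic in $A$. If $\Psi$ vanishes on graphs, then $\Psi=0$.*

*Proof.* On two copies of the vertex set, consider
$$B(A,t)=\begin{pmatrix}A+A^\top&tA^\top\\A&0\end{pmatrix}=\begin{pmatrix}A+A^\top&A^\top\\A&0\end{pmatrix}\begin{pmatrix}I&0\\0&tI\end{pmatrix}.$$
By Lemma 4.2, $\Psi(B(A,t),v)=0$ when $t$ and the entries of $A$ are positive integers. By Lemma 4.1, this holds for all real $A$ and $t$.

For $t=-1$, the two blocks in each block row add up to $A$. Identifying the two copies is thus a fibration from $B(A,-1)$ to $A$, and so $\Psi(A,v)=0$. ∎

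*Proof of Proposition 3.1.* Uniqueness follows from Lemma 4.3. For existence we may assume $L\ge1$.

Let $T$ have depth at most $L$ and let $x\in\mathbb R^{E(T)}$. Write $\langle T,x\rangle$ for the $L$-type of the root when the edges are directed away from it and weighted by $x$. Every $L$-type has this form.

*Claim: $f_T(x)$ depends only on $\langle T,x\rangle$.*

Consider two moves on weighted trees. The first deletes an edge of weight zero together with the branch below it. The second applies when two siblings carry isomorphic weighted subtrees. It deletes one of them and adds the weight of its parent edge to that of the other.

Both moves preserve the type. For weights in $\mathbb N$, they also preserve $T[x]$ up to isomorphism, and hence the value of $f$. For a given move, this is an identity between two functions of class $\mathcal C$ in the free weights. By Lemma 4.1 it holds for all real weights.

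The moves decrease the number of vertices, so they lead to a tree where neither applies. Two such trees with the same type are isomorphic, by induction on $L$: the children have nonzero weights and, by the induction hypothesis, distinct types that determine their subtrees. This proves the claim, and we put $\tilde f(\langle T,x\rangle)=f_T(x)$.

For a weighted graph $A$ and any two vertices $u,v$, define types by $\theta^0(u|v)=\mathrm{col}(u)$ and
$$\theta^{t+1}(u|v)=\Big(\mathrm{col}(u),\ \sum_wA_{uw}[\theta^t(w|u)]-[\theta^t(v|u)]\Big).$$
Set
$$\theta(v)=\Big(\mathrm{col}(v),\ \sum_uA_{vu}[\theta^{L-1}(u|v)]\Big),\qquad F(A,v)=\tilde f(\theta(v)).$$

Unfolding the recursion gives $\theta(v)=\langle T,x\rangle$, where $T$ does not depend on the entries of $A$, and each $x_e$ is an entry of $A$ or $-1$. Thus $F$ is of class $\mathcal C$ in $A$.

By induction, $\theta^t(u|v)$ is determined by $\mathsf{cr}^t(u)$ and $\mathsf{cr}^t(v)$. Hence $\theta(v)$ is determined by $\mathsf{cr}^L(v)$, and $F$ is $L$-local.

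Finally, let $A$ be a graph $G$. For adjacent $u,v$, the subtraction cancels the term $w=v$. So $\theta(v)=\langle T_v,\mathbf 1\rangle$, where $T_v$ is the tree of non-backtracking walks of length at most $L$ from $v$. As an undirected graph, $T_v$ is the ball of radius $L$ in the universal cover of $G$, so its root has the same $L$-type as $v$. Therefore $F(G,v)=f(T_v,\mathrm{root})=f(G,v)$. ∎

Let $\mathcal E_t$ be the space of $t$-local functions of pointed weighted graphs that are of class $\mathcal C$ in $A$, and let $\mathcal E_{-1}=\{0\}$.

**Lemma 4.4.** *Let $f\in\mathcal E_L$, with $L\geq0$.*

(a) *$W(f)\subseteq\mathcal E_{L-1}$.*

(b) *If $W(f)$ has finite dimension and $h\in W(f)$, then $W(h)\subseteq W(f)$.*

(c) *Let $h_1,\dots,h_k\in\mathcal E_{L-1}$ be linearly independent, with span containing $W(f)$. Then $f=\varphi(\mathrm{col},\mathsf{agg}\,h_1,\dots,\mathsf{agg}\,h_k)$ for some $\varphi$ with all $\varphi(c,\cdot)\in\mathcal C$.*

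*Proof.* For $L=0$, the function $f$ depends only on the color, and everything is clear. Let $L\ge1$.

(a) No edge of $A\oplus_\varepsilon B$ leaves $B$. Hence the $L$-type of $r$ depends on $(B,u)$ only through $\mathsf{cr}^{L-1}(B,u)$. Moreover, $\mathcal C$ is closed under derivatives.

(b) By linearity, we may assume that $h$ is the row of a context $(A,r,v)$. Fix a context $(B,u,w)$, and let $h_\varepsilon\in W(f)$ be the row of $(A\oplus_\varepsilon B,r,w)$. Given $(B',u')$, form the disjoint union of $A$, $B$ and $B'$, with entries $\varepsilon$ at $(v,u)$ and $\delta$ at $(w,u')$. Differentiating the value of $f$ at $r$ in both orders gives
$$H_h\big[(B,u,w),(B',u')\big]=\frac d{d\varepsilon}\Big|_{\varepsilon=0}h_\varepsilon(B',u').$$
This row of $H_h$ is therefore the pointwise limit of the functions $(h_\varepsilon-h_0)/\varepsilon\in W(f)$. A finite-dimensional space of functions is closed under pointwise limits.

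(c) View $f$ as a function of $(c,\nu)$, where $\nu$ is a formal combination of $(L-1)$-types. Extend each element of $\mathcal E_{L-1}$ linearly to such combinations.

The type $(c,\nu)$ is realized by a new vertex $r$ with no incoming edges, whose outgoing weights are the coefficients of $\nu$. Thus $f(c,\cdot)$ is of class $\mathcal C$ on every finite-dimensional subspace. If $A$ is this weighted graph and $h$ is the row of $(A,r,r)$, then the derivative of $f(c,\cdot)$ at $\nu$ in any direction $\nu'$ equals $h(\nu')$.

This derivative vanishes whenever all $h_j(\nu')$ vanish. So $f(c,\nu)$ depends only on $c$ and $h_1(\nu),\dots,h_k(\nu)$. Choose $\nu_1,\dots,\nu_k$ with $h_i(\nu_j)=\delta_{ij}$, and put $\varphi(c,z)=f(c,\sum_jz_j\nu_j)$. At any vertex of type $(c,\nu)$ we have $\mathsf{agg}\,h_j=h_j(\nu)$, which gives the result. ∎

*Proof of Theorem 3.3, (2) ⇒ (1).* Put $W_t=W(f)\cap\mathcal E_t$. By Lemma 4.4(a),
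$$\{0\}=W_{-1}\subseteq W_0\subseteq\dots\subseteq W_{L-1}=W(f).$$
Choose a basis $h_1,\dots,h_\rho$ of $W(f)$ containing a basis of each $W_t$. Give $h_j\in W_t\setminus W_{t-1}$ the time $t_j=t+1$.

By parts (a) and (b), $W(h_j)\subseteq W_{t-1}$. By part (c), $h_j$ is a function $\mu_j$ of class $\mathcal C$ of the color and of those $\mathsf{agg}\,h_i$ with $t_i<t_j$. Likewise, $f=\varphi(\mathrm{col},\mathsf{agg}\,h_1,\dots,\mathsf{agg}\,h_\rho)$. The values $z_j=\mathsf{agg}\,h_j$ solve equation (1), so the GNN $(\mu,\varphi)$ computes $f$. ∎

*Proof of Theorem 3.3, (1) ⇒ (2) and (1) ⇒ (3).* Give each edge $e$ of a tree $T$ weight $k_e$ downward and weight $1$ upward. The natural map from $T[k]$ to this weighted graph is a fibration. Hence $f$ is of class $\mathcal C$ on trees, which proves (3). The embedding $f$ is also $L$-local, and by Proposition 3.1 its extension is the output of the GNN on weighted graphs.

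Given a context $(A,r,v)$, add a vector $y\in\mathbb R^K$ to the right side of equation (1) at the vertex $v$ only. Let $\lambda(A,r,v)\in\mathbb R^K$ be the gradient of the output at $r$ with respect to $y$, at $y=0$. The new edge of $A\oplus_\varepsilon B$ contributes exactly $y=\varepsilon g(B,u)$. Hence
$$H_f\big[(A,r,v),(B,u)\big]=\big\langle\lambda(A,r,v),\,g(B,u)\big\rangle.\tag{2}$$
Thus $W(f)\subseteq\operatorname{span}\{g_1,\dots,g_K\}$, and $\operatorname{rank}f\le K$. ∎

*Proof of Theorem 3.4.* By equation (2), the $\rho$ coordinates of $g^*$ form a basis of $W(f)$, and $W(f)$ lies in the span of the coordinates of $g$. So $g^*=Cg$ on all weighted graphs, for some matrix $C$.

Choose pointed weighted graphs $(B_j,u_j)$, $j\in[\rho]$, whose messages $g^*(B_j,u_j)$ form a basis of $\mathbb R^\rho$. Define $E$ by $Eg^*(B_j,u_j)=g(B_j,u_j)$. Then $CE=I$.

Add a new vertex of color $c$, with outgoing edges to the $u_j$ and no incoming edges. By a choice of weights, its state in the first GNN is any prescribed $y\in\mathbb R^\rho$. Its state in the second GNN is then $Ey$. Comparing the messages and the outputs at this vertex gives the two identities. ∎

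## 5. No tame activation improves on the rank

**Overview.** A ReLU network that agrees with $f$ on graphs need not agree with its extension, so equation (2) is no longer available. We work with symmetric matrices instead. Every GNN with $K$ channels is constant along the lines $S+\tau xx^\top$, for $x$ in a subspace of codimension at most $K$. The derivative of $f$ along these lines is a quadratic form in $x$, and we show that it cannot vanish on so large a subspace. Lemma 4.1 transfers the comparison from integer to real matrices.

**Lemma 5.1.** *For any GNN with $K$ channels and any weighted graph $S$ on $n$ vertices, there is a subspace $U(S)\subseteq\mathbb R^n$ of codimension at most $K$ such that $\xi(S+\tau xx^\top,v)=\xi(S,v)$ for all $x\in U(S)$, all real $\tau$ and all vertices $v$.*

*Proof.* Let $U(S)=\{x:\sum_ux_u\,g(S,u)=0\}$. For $x\in U(S)$, the states on $S$ also solve equation (1) for $S+\tau xx^\top$. ∎

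**Lemma 5.2.** *For every integer $k\le\operatorname{rank}f$, the matrix $H_f$ has an invertible $k\times k$ submatrix whose rows and columns are all indexed by graphs.*

*Proof.* Take $k$ independent rows. By Lemmas 4.3 and 4.4(a), they remain independent on graphs. So there are $k$ independent columns indexed by pointed graphs $(B_j,u_j)$.

Suppose that a combination of these columns, with coefficients $a_j$, vanishes on all contexts that are graphs. Double the set of colors so that vertices can be marked, and put
$$\Psi(A,r)=\sum_{v\text{ marked}}\ \sum_ja_j\,H_f\big[(A,r,v),(B_j,u_j)\big].$$
This is the derivative at $\varepsilon=0$ of the value of $f$ at $r$, when every marked vertex gets an edge of weight $\varepsilon a_j$ to each $u_j$. A fibration that preserves marks extends to these enlarged weighted graphs by the identity on the $B_j$. So $\Psi$ is invariant under fibrations, and Lemma 4.3 gives $\Psi=0$.

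Marking a single vertex shows that the combination vanishes on every context. Hence all $a_j$ are zero, and the $k$ columns remain independent on the rows indexed by graphs. ∎

The three lower bounds use the same construction. Take contexts $(S_i,r_i,v_i)$ and pointed weighted graphs $(S'_j,u_j)$, for $i,j\in[k]$, all with symmetric nonnegative matrices. Let $S_0$ be their disjoint union, with $n$ vertices. For a symmetric matrix $S$ on the same colored vertices, put
$$\Phi(S)=\sum_{i=1}^kf(S,r_i),\qquad q_S(x)=\frac d{d\tau}\Big|_{\tau=0}\Phi(S+\tau xx^\top)=\sum_{v,u}\frac{\partial\Phi}{\partial A_{vu}}(S)\,x_vx_u .$$

We identify symmetric matrices with $\mathbb R^N$, where $N=n(n+1)/2$, and call a matrix *positive* if all its entries are positive. By Lemma 4.2, every positive integer symmetric matrix $S$ is the image under a fibration of a graph of order $2n\max_{v,u}S_{vu}$. Hypotheses comparing $\xi$ with $f$ on graphs therefore apply to these matrices.

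**Lemma 5.3.** *If the submatrix $H$ of $H_f$ with rows $(S_i,r_i,v_i)$ and columns $(S'_j,u_j)$ is invertible, then $q_{S_0}$ has rank at least $2k$.*

*Proof.* At $S_0$ we have $\partial\Phi/\partial A_{v_iu_j}=H_{ij}$. We also have $\partial\Phi/\partial A_{u_jw}=0$ for all $w$, since no $r_i$ can reach $u_j$. On the coordinates $v_1,\dots,v_k,u_1,\dots,u_k$, the form $2q_{S_0}$ therefore has the invertible matrix
$$\begin{pmatrix}*&H\\H^\top&0\end{pmatrix}.\qquad∎$$

Recall that a quadratic form vanishing on a subspace of codimension at most $K$ has rank at most $2K$.

*Proof of Theorem 3.3, (3) ⇒ (2).* The embedding $f$ is $L$-local, so its rank is defined. Let $k\le\operatorname{rank}f$, and construct $S_0$ from Lemma 5.2.

The tame set $X=\{S:\xi(S,r_i)=f(S,r_i)\text{ for all }i\}$ contains all positive integer points. By Lemma 4.1, it has nonempty interior. For $S$ in this interior, Lemma 5.1 shows that $q_S$ vanishes on $U(S)$, so $q_S$ has rank at most $2K$. The minors of $q_S$ are analytic in $S$, so the same bound holds at $S_0$. Lemma 5.3 gives $k\le K$. ∎

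*Proof of Theorem 3.5.* Let $\rho=\operatorname{rank}f$, and suppose that the tame GNN has $K<\rho$ channels. We may take $\alpha$ rational and nonnegative. Let $\lambda$ and $g$ be as in equation (2), for a polynomial GNN computing $f$ with $\rho$ channels. By the chain rule,
$$q_S(x)=\big\langle\Lambda(S)^\top x,\ M(S)^\top x\big\rangle,$$
where the $n\times\rho$ matrices $\Lambda(S)$ and $M(S)$ have rows $\sum_i\lambda(S,r_i,v)$ and $g(S,u)$, respectively.

We first choose $S_0$ so that these matrices stay well separated from degeneracy under scaling. Restrict $\lambda$ and $g$ to symmetric nonnegative matrices. By Lemma 5.2, each has linearly independent coordinates. These coordinates are polynomials whose degree is bounded independently of the vertex set.

Call the highest nonzero homogeneous component of such a function its *leading part*. In a basis adapted to the filtration by degree, the leading parts are linearly independent. Choose such bases for the spans of the coordinates of $\lambda$ and of $g$, with change of basis matrices $P_1$ and $P_2$. Then choose $\rho$ contexts and $\rho$ pointed weighted graphs on which the respective leading parts form invertible matrices, and construct $S_0$ from them.

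For symmetric nonnegative $s$ and $R\to\infty$, we have
$$\big[\Lambda(Rs)P_1\ \ M(Rs)P_2\big]=\big(\Gamma(s)+O(1/R)\big)\operatorname{diag}(R^{e_1},\dots,R^{e_{2\rho}}),\qquad e_j\ge0,$$
where $\Gamma(s)$ is formed from the leading parts. The rows $v_i,u_j$ of $\Gamma(S_0)$ form a block triangular matrix with invertible diagonal blocks. So $\Gamma(s)$ has rank $2\rho$ for $s$ near $S_0$.

For a suitable constant $b$, the tame set
$$X=\{S:|\xi(S,r_i)-f(S,r_i)|\le b\|S\|^\alpha\text{ for all }i\}$$
contains all positive integer points. Choose a positive $s$ near $S_0$ and outside the set $Z$ of Lemma 4.1. For some $\gamma>0$ and all large $R$, the least singular value of $[\Lambda(Rs)\ \ M(Rs)]$ is at least $\gamma$.

For $y\in\mathbb R^\rho$, let $x(y)$ be the solution of least norm of $\Lambda(Rs)^\top x=M(Rs)^\top x=y$. These solutions form a subspace of dimension $\rho$, on which
$$q_{Rs}(x(y))=\|y\|^2\ge\tfrac12\gamma^2\|x(y)\|^2.$$
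Since $K<\rho$, this subspace contains a unit vector $x\in U(Rs)$.

For a fixed $\varepsilon>0$ and all large $R$, the matrices $Rs+\tau xx^\top$ with $|\tau|\le\varepsilon R$ lie in $X$. The tame GNN is constant on this segment. Hence the polynomial $\tau\mapsto\Phi(Rs+\tau xx^\top)$, whose degree is bounded, varies by $O(R^\alpha)$ on it. By Markov's inequality, its derivative at $0$ is $O(R^{\alpha-1})$. For large $R$ this contradicts $q_{Rs}(x)\ge\gamma^2/2$. ∎

For queries we must work near the hypersurface $f=0$, which may lie inside the exceptional set $Z$. Two more lemmas are needed.

**Lemma 5.4.** *Let $Z\subseteq\mathbb R^N$ be tame with empty interior. The union of the lines that meet $Z$ in an infinite set has empty interior.*

*Proof.* Each such line has a segment in $Z$. Suppose that the union contains an open set. By definable choice, there are tame functions $e(s)\ne0$ and $a(s)<b(s)$ on this set such that $s+\tau e(s)\in Z$ for $a(s)\le\tau\le b(s)$. On a smaller open set, these functions are $C^1$ and the intervals contain a common open interval.

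For $\tau$ in that interval, the inverse function theorem forces $\det(I+\tau De(s))=0$. But this determinant is a polynomial in $\tau$ with value $1$ at $\tau=0$. ∎

**Lemma 5.5.** *Let $f$ be as in Theorem 3.6, and let $\lambda$ come from a polynomial GNN computing $f$ with $\rho=\operatorname{rank}f$ channels. Consider the contexts $(S,r,v)$ such that $S$ is symmetric and positive, $f(S,r)=0$, and $f(\cdot,r)$ has nonzero gradient at $S$ in the space of symmetric matrices. Their vectors $\lambda(S,r,v)$ span $\mathbb R^\rho$.*

*Proof.* Let $d$ be the weight of $P$, and let $y\in\mathbb R^\rho$ be nonzero. By Lemma 5.2 and equation (2), some context $(G,r,v)$ that is a graph satisfies $\langle\lambda(G,r,v),y\rangle\ne0$. Add sufficiently many isolated vertices of each color, and at least $2d+3$ of each. On symmetric matrices over this vertex set, consider the polynomials
$$F(S)=f(S,r),\qquad Q(S)=\langle\lambda(S,r,v),y\rangle.$$
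The first is homogeneous of degree $d$. The second is nonzero. It has degree less than $d$ by equation (2), because the vectors $g(B,u)$ span $\mathbb R^\rho$.

*Claim: $F$ is irreducible.*

The color-preserving permutations fixing $r$ permute the irreducible factors of $F$ up to scalars, and there are at most $d$ factors. The alternating group of a color class, with $r$ removed, has no nontrivial action on at most $d$ points and no nontrivial homomorphism to $\mathbb R^\times$. It therefore fixes each factor. Every monomial of degree at most $d$ is fixed by a transposition in each class. So each factor is invariant under all color-preserving permutations fixing $r$.

Now $\hom_J$ is multiplicative under gluing at the root, and every rooted multigraph is uniquely a gluing of indecomposable ones. By Fact 2.3, a nontrivial factorization of $F$ into invariant polynomials gives a nontrivial factorization of $P$ in the polynomial ring with one variable per indecomposable multigraph. The $p_{T_i}$ are distinct variables of this ring, so $P$ is irreducible in it. This proves the claim.

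Since the vertex set is large, $F$ takes both signs on adjacency matrices, and by continuity on positive matrices. Its positive zeros separate the positive orthant, so they form a set of codimension one. A polynomial vanishing on this set is divisible by $F$, since the common zeros of coprime polynomials have codimension at least two (see [BCR98, §4.5]).

Let $F'$ be a nonzero partial derivative of $F$. By their degrees, neither $Q$ nor $F'$ is divisible by $F$. So $QF'$ is nonzero at some positive zero $S$ of $F$. The context $(S,r,v)$ has the required form, and its vector $\lambda$ is not orthogonal to $y$. ∎

*Proof of Theorem 3.6.* The embedding $f$ is integer-valued and is computed by a polynomial GNN. The GNN of Theorem 3.3 therefore expresses $f>0$ uniformly with $\rho=\operatorname{rank}f$ channels. Suppose that a tame GNN with $K<\rho$ channels decides this query.

Construct $S_0$ from $\rho$ contexts of Lemma 5.5 with independent vectors $\lambda$, and from $\rho$ pointed graphs with independent messages $g$. By equation (2) and Lemma 5.3, $q_{S_0}$ has rank at least $2\rho$.

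Add a small positive number to all entries of $S_0$. By the implicit function theorem, we can correct one symmetric coordinate in each block $S_i$ to restore the equations $f(\cdot,r_i)=0$. Indeed, for a suitable choice of these coordinates, the Jacobian at $S_0$ is diagonal and invertible. We obtain a positive matrix $s^*$ such that $f(s^*,r_i)=0$ for all $i$ and $q_{s^*}$ has rank at least $2\rho$.

The form $q_{s^*}$ vanishes on no subspace of codimension $K$. By compactness of the Grassmannian, there is $\gamma>0$ such that every subspace of codimension at most $K$ contains a unit vector $x$ with
$$\Big|\frac d{d\tau}\Big|_{\tau=0}f(s^*+\tau xx^\top,r_i)\Big|\ge\gamma\quad\text{for some }i.\tag{3}$$
By Taylor's formula, there are $\varepsilon>0$ and a neighborhood $V$ of $s^*$ such that, for all $s\in V$ and all pairs $(x,i)$ as in (3):

- the matrix $s+\tau xx^\top$ is positive for $|\tau|\le\varepsilon$;
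- the value $f(s+\tau xx^\top,r_i)$ is positive on one of the intervals $[-\varepsilon,-\varepsilon/2]$ and $[\varepsilon/2,\varepsilon]$, and negative on the other.

Apply Lemma 4.1 to the tame set
$$X=\{S:\ \xi(S,r_i)>1/2\iff f(S,r_i)>0,\ \text{for all }i\},$$
and let $Z$ be its exceptional set. By Lemma 5.4, choose $s\in V$ such that every line through $s$ meets $Z$ in a finite set.

For each positive integer $R$, choose a unit vector $x_R\in U(Rs)$ satisfying (3). Along a subsequence, the index $i$ is constant and $x_R$ tends to a unit vector $x$. Choose $\tau_-$ and $\tau_+$ in the two intervals so that $s+\tau_\pm xx^\top\notin Z$.

For large $R$ in the subsequence, both matrices $R(s+\tau_\pm x_Rx_R^\top)$ belong to $X$. By homogeneity, $f(\cdot,r_i)$ has opposite signs on them. By Lemma 5.1, $\xi(\cdot,r_i)$ has the same value on them. This contradicts the definition of $X$. ∎

## 6. Computing the rank

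Suppose that $f=\varphi(\mathrm{col},\mathsf{agg}\,h_1,\dots,\mathsf{agg}\,h_k)$, where $\varphi$ is of class $\mathcal C$ and the $h_j\in\mathcal E_{L-1}$ are linearly independent. At a new vertex $r$ without incoming edges, the sums $\mathsf{agg}\,h_j$ can take any prescribed values. The rows of the contexts $(A,r,r)$ then give
$$\sum_j\frac{\partial\varphi}{\partial z_j}(c,z)\,h_j\in W(f)\qquad\text{for all }c,z.\tag{4}$$
If the partial derivatives of $\varphi$ are linearly independent, it follows that every $h_j$ lies in $W(f)$.

*Proof of Corollary 3.7.* (a) Sending $\hom_{T'}$ for each subtree $T'$ carried by a non-root vertex computes $\hom_T$. Conversely, on vertices of the root color, $\hom_T$ is a monomial in the $p_{T'}$ of the children of the root. Its partial derivatives are independent, so (4) places the corresponding $\hom_{T'}$ in $W(\hom_T)$. Lemma 4.4(b) and induction do the same for all deeper subtrees. These functions are independent by Fact 2.3. This determines the rank, and Theorem 3.5 applies.

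(b) Put $p_j=\mathsf{agg}(\deg^{j-1})$. This is $p_T$ for a star with $j$ vertices, so it has weight $j$. Let $P(p_1,\dots,p_K)$ be homogeneous and involve every variable. It is computed with $K$ channels in two iterations. Its partial derivatives are nonzero and have distinct weights, so (4) shows that its rank is $K$.

For the first assertion, take $P=p_2p_3\cdots p_K-p_1^{\,2+3+\dots+K}$. It is linear in $p_K$ with coprime coefficients, hence irreducible. It is negative at the center of a large star and positive at its leaves.

For the second assertion, take
$$P=(1-k)(-p_2)^k+\sum_{j=2}^k\binom kj\,p_1^{j-1}(-p_2)^{k-j}p_{j+1}.$$
At a non-isolated vertex, this is $p_1^k$ times the $k$-th central moment. At an isolated vertex it is zero, and we regard the query as false. The polynomial is homogeneous of weight $2k$, and is linear in $p_{k+1}$ with coprime coefficients. The neighbor degrees $(1,1,2)$ and $(1,2,2)$ give opposite signs. Theorem 3.6 applies in both cases.

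(c) Let $\kappa(x)=1/(1+x^2)$. The extension to weighted graphs is $\sum_uA_{vu}\,\kappa(\deg u-\deg v)$, which is $2$-local and rational without poles. Take a vertex $r$ of weighted degree $a$ with no incoming edges. The row of $(A,r,r)$ is $\kappa(\deg-a)$ plus a constant. As $a$ varies, these functions have distinct complex poles $a\pm i$, so the rank is infinite. Theorem 3.3 concludes.

(d) By Theorem 3.3, it suffices to show that each $f_T$ is a polynomial. Consider first a rational function of one variable with integer values on $\mathbb N$. A finite difference of high order is integer-valued and tends to zero, so it eventually vanishes. The function then agrees with a polynomial at all large integers, and hence everywhere.

Now let $D$ be the degree of the numerator of $f_T$. The restriction of $f_T$ to an axis-parallel line through a point of $\mathbb N^{E(T)}$ is a polynomial of degree at most $D$. Thus each derivative $\partial_e^{D+1}f_T$ vanishes on $\mathbb N^{E(T)}$, and so it vanishes identically. It follows that $f_T$ is a polynomial. ∎

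## 7. Discussion and open problems

For an embedding that is rational on trees, uniform computability comes down to two separate quantities. Color refinement determines the number of iterations, and the rank determines the number of channels. No tame activation function lowers either of them. For analytic networks the embedding also determines the space of messages that must be sent.

These results do not bound the size of the combination networks. The characterization concerns real-valued embeddings, and for Boolean queries we determine the width only under the hypotheses of Theorem 3.6. The following questions remain.

**Question 1:** Is there an invariant giving the exact number of channels needed for a query of GC2?

**Question 2:** Is there a comparable characterization of the embeddings computed by ReLU GNNs? Their values on graphs do not determine their values on weighted graphs, as $\mathrm{ReLU}(-\deg)$ shows.

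**Question 3:** If fewer than $\operatorname{rank}f$ channels are used on graphs of order at most $n$, how fast must the combination networks grow with $n$?
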